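# The Exact Robustness-Performance Tradeoff in Markov Decision Processes with Uncertain Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a Markov decision process with imprecise parameters can be judged by its nominal reward and by its worst-case reward. Xu and Mannor computed the whole tradeoff curve between the two when only the rewards are uncertain, and suggested that uncertain transition probabilities make the problem intractable. We extend their finite-horizon results to uncertain transitions and determine the cost of the extension. Deciding a single point of the curve is EXPTIME-complete, so no polynomial-time algorithm exists. This holds even if every stage is listed explicitly and each state has at most two actions and one uncertain scalar. The largest number of vertices of such a curve at horizon $N$ is $2^{2^{\Theta(N)}}$. If instead each parameter has its own interval and the adversary may use the history, the curve has at most exponentially many vertices and the problem is PSPACE-complete.

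## 1 Introduction

The rewards and transition probabilities of a Markov decision process (MDP) are usually estimates. Robust dynamic programming guards against estimation error by maximizing the reward under the worst parameters in an uncertainty set [2, 3, 4]. The resulting policy may do poorly when the estimates are in fact accurate.

Xu and Mannor [1] therefore studied the Robustness-Performance (RP) tradeoff, in which one maximizes $\lambda P+(1-\lambda)R$ for the nominal reward $P$ and the worst-case reward $R$. For state-wise independent reward uncertainty, they proved a principle of optimality and obtained the solutions for all $\lambda$ by parametric linear programming. For uncertain transitions, they gave an example whose optimal policy needs memory, and inferred that the problem may be intractable. The example does not itself give a complexity lower bound.

Later work treats neighboring problems. For the discounted worst-case criterion alone, Suilen and Pérez [5] show that state-wise independent uncertainty gives a PosSLP-complete problem, which lies in PSPACE, while coupling across states gives an undecidable one. Planning for two fixed transition models is NP-hard [6, 7]. Finite-horizon planning for a list of partially observable models is PSPACE-complete [8]. Expected reward subject to a guarantee on every play is studied in [9], and tie-breaking among robustly optimal policies in [10]. EXPTIME-completeness is known for finding optimal actions in an MDP whose horizon is written in binary [11], and for succinctly described games of imperfect information [12]. Those models have exponentially many stages or configurations.

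In this paper we determine the complexity of the exact finite-horizon RP tradeoff when all states and stages are listed in the input. Theorem 1 extends the principle of optimality of [1] to uncertain transitions. Theorem 2, the main result, and Theorem 3 give the last two rows of the following table. An *adaptive* Nature chooses parameters using the history, and a *static* Nature does not.

| Uncertainty | Deciding the optimal value | Vertices of the curve |
|---|---|---|
| Rewards only [1] | polynomial time | at most exponential |
| Separate intervals, adaptive Nature | PSPACE-complete | at most exponential |
| State-wise polytopes, either Nature | EXPTIME-complete | doubly exponential |

By the time hierarchy theorem, the last row establishes the intractability suggested in [1] without any complexity assumption. We know of no earlier EXPTIME lower bound or doubly exponential curve for this problem.

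Several tools are borrowed. The upper bounds use the sequence form [13], and Theorem 1 adapts the belief recursion for games with one-sided information [14]. The lower bounds use the relation between the parabola and the tent map [15], Hartman's idea for composing differences of convex functions [16], and the simulation of machines by piecewise affine maps [17]. The main new step is to carry out exponentially many iterations of a nonconvex map using polynomially many convex functions of one variable. That variable is the tradeoff weight.

Section 2 develops this step without reference to MDPs. Section 3 defines the tradeoff and extends the results of [1]. Section 4 proves the complexity results. Section 5 gives an example, and Section 6 concludes.

## 2 Recursively defined parametric linear programs

This section introduces short programs for convex piecewise linear functions. Section 4 will turn each such program into a tradeoff curve.

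### 2.1 Schemes

A *scheme* is a finite list of functions on $[0,1]$. Each line defines a function $f$ in one of three ways, where $f_1,f_2,g_1,g_2$ come from earlier lines.

- **(a)** $f(x)=u+vx$, with $u,v$ rational.
- **(b)** $f=uf_1+vf_2$, with $u,v\ge0$ rational.
- **(c)** $f(x)=\min_{y\in[0,1]}\max\{f_1(x)+g_1(y),\ f_2(x)+g_2(y)\}$.

The scheme *computes* its last function. All minima over $y$ in this section are over $[0,1]$. Taking $g_1=g_2=0$ in (c) gives $\max\{f_1,f_2\}$. The result of (c) inherits any common Lipschitz constant of $f_1$ and $f_2$.

We will need coefficients that are too small to write down. Call $\varepsilon\in(0,1]$ *available* if the scheme contains the four functions $\pm\varepsilon$ and $\pm\varepsilon x$.

**Lemma 1.** *Suppose that $\varepsilon$ is available and the scheme contains $f$, with $|f|\le c$ for a given rational $c>0$. Then $O(1)$ further lines produce $\varepsilon f$. In particular, $O(1)$ lines make $\varepsilon^2$ available.*

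*Proof.* Put $\ell(y)=c(2y-1)$. The function $t\mapsto\varepsilon t+\max\{0,f(x)-t\}$ is minimized at $t=f(x)$. Hence
$$\varepsilon f(x)=\min_y\max\{\varepsilon\ell(y),\ f(x)+\varepsilon\ell(y)-\ell(y)\}.$$
The function $\varepsilon\ell$ is a nonnegative combination of available ones. For the last claim, take $f=\pm\varepsilon$ and $f=\pm\varepsilon x$. ∎

### 2.2 A function with doubly exponentially many pieces

Let $1/\eta$ be a positive integer, and put $\Lambda^0_\eta=2\eta\mathbb Z$ and $\Lambda^1_\eta=\eta+2\eta\mathbb Z$. For $i\in\{0,1\}$ and $x\in[0,1]$, define
$$Q^i_\eta(x)=x^2-\operatorname{dist}(x,\Lambda^i_\eta)^2=\max_{c\in\Lambda^i_\eta\cap[0,1]}(2cx-c^2).\tag{1}$$
The two expressions agree because $x$ lies in some interval $[j\eta,(j+1)\eta]\subseteq[0,1]$, whose endpoints are nearest points of the two sets. We have $|Q^i_\eta|\le1$, and all slopes of $Q^i_\eta$ lie in $[0,2]$.

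**Lemma 2.** *For $\eta=2^{-2^n}$, a scheme of $O(n+1)$ lines, with coefficients from a fixed finite set, contains $Q^0_\eta$ and $Q^1_\eta$ and makes $\eta$ available.*

*Proof.* Start from $Q^0_{1/2}=\max\{0,2x-1\}$ and $Q^1_{1/2}=x-\frac14$. By Lemma 1 it suffices to prove
$$Q^i_{\eta^2}(x)=\min_y\max\Big\{Q^0_\eta(x)+\eta^2Q^i_\eta(y),\ \ Q^1_\eta(x)+\eta^2\big(1-2y+Q^i_\eta(y)\big)\Big\}.\tag{2}$$
Let $d=\operatorname{dist}(x,\Lambda^0_\eta)$ and $y^*=d/\eta\in[0,1]$. Since $\operatorname{dist}(x,\Lambda^1_\eta)=\eta-d$, we have $Q^1_\eta(x)-Q^0_\eta(x)=\eta^2(2y^*-1)$. The right side of (2) is therefore
$$Q^0_\eta(x)+\eta^2\min_y\big[Q^i_\eta(y)+2\max\{0,y^*-y\}\big].$$
The slopes of $Q^i_\eta$ lie in $[0,2]$, so $y^*$ is a minimizer. The value is
$$x^2-d^2+d^2-\eta^2\operatorname{dist}(y^*,\Lambda^i_\eta)^2=x^2-\operatorname{dist}(d,\Lambda^i_{\eta^2})^2.$$
The set $\Lambda^i_{\eta^2}$ is invariant under negation and under translation by $2\eta$, and $x\equiv\pm d\pmod{2\eta}$. We may thus replace $d$ by $x$ in the last distance. ∎

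### 2.3 Simulating an exponential-time computation

**Proposition 1.** *For every language in EXPTIME, there is a polynomial-time map from inputs to schemes such that the scheme computes a constant function $Z\le0$, and $Z=0$ exactly when the input is in the language.*

*Proof.* **Step 1: a map of the interval.** Take a deterministic one-tape machine for the language that never moves left of its initial cell. We may assume that, within exponential time, it either enters a rejecting configuration and repeats it forever, or erases its tape and accepts.

Write configurations over an alphabet $\Gamma=\{0,\dots,|\Gamma|-1\}$, where $0$ is a blank cell without the head. Let the head vanish after acceptance. One step is then given by a local rule $\delta:\Gamma^3\to\Gamma$ with $\delta(0,0,0)=0$.

Choose $L=2^k$, with $k$ polynomial in the input length, so large that the configuration is stationary after $L$ steps and always fits in a row of $L-1$ cells that begins and ends with two zeros. The input starts in the third cell. Concatenate the successive rows into a sequence $a_1a_2\cdots$. The zero borders ensure that
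$$a_{i+L}=\delta(a_i,a_{i+1},a_{i+2})\qquad\text{for all }i\ge1.$$
Thus the shift
$$(a_1,\dots,a_L)\mapsto(a_2,\dots,a_L,\delta(a_1,a_2,a_3))\tag{3}$$
moves a window along the sequence. After $L^2$ shifts the window covers a full period of the stationary part. It is then zero exactly when the machine accepts.

Fix a constant $b=2^{2^j}\ge\max\{4,2|\Gamma|\}$ and put $\tau=b^{-L}$. Identify a word of length $L$ with the number $\sum_i2a_ib^{-i}$. These numbers form a set $X\subseteq[0,1]\cap2\tau\mathbb Z$, and (3) becomes a map $\varphi:X\to X$. The initial number $x_0$ has polynomially many bits. The input is accepted if and only if the iterate $\varphi^{L^2}(x_0)$ is zero.

For $w\in\Gamma^3$, let $c_w=\sum_{i=1}^32w_ib^{-i}$ and $c'_w=c_w+b^{-3}$. Words beginning with $w$ lie in $I_w=[c_w,c'_w]\subseteq[0,1]$. Distinct intervals $I_w$ are at distance at least $b^{-3}$, since the $c_w$ are distinct even multiples of $b^{-3}$. On $X\cap I_w$,
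$$\varphi(x)=bx+e_w,\qquad e_w=-2w_1+2\tau\delta(w),\qquad |e_w|\le b.$$

**Step 2: encoding one shift.** Let $\chi_1(t)=t$, $\chi_2(t)=-t$ and $\chi_3(t)=-t^2$. Say that three $3$-Lipschitz functions $G_1,G_2,G_3$ *encode* a map $\psi:X\to X$ *at scale* $\varepsilon\in(0,1]$ if
$$G_i(x)=x^2+\varepsilon\chi_i(\psi(x))\qquad(x\in X,\ i=1,2,3).\tag{4}$$
Such functions satisfy $|G_i|\le5$ on $[0,1]$.

By Lemmas 1 and 2, $O(k)$ lines produce $Q=Q^0_\tau$ and make $\tau$ and $\tau^2$ available. Add the $2$-Lipschitz functions
$$H_w(x)=\min_y\max\{2c_w(x-y)+Q(y),\ 2c'_w(x-y)+Q(y)\}.$$

If $x\in X\cap I_w$, the maximum is at least $2x(x-y)+Q(y)$, which is at least $x^2$ by (1). At $y=x$ the maximum equals $x^2$. Hence $H_w(x)=x^2$.

If $x\in X\setminus I_w$, take $y$ to be the endpoint of $I_w$ nearest to $x$. Since $Q(y)\le y^2$, we get $H_w(x)\le x^2-(x-y)^2\le x^2-b^{-6}$.

Write $\chi_i(bx+e_w)=-\beta_ix^2+\ell_{i,w}(x)$, where $\beta_1=\beta_2=0$, $\beta_3=b^2$, and $\ell_{i,w}$ is affine. On $[0,1]$, the function $\ell_{i,w}$ is bounded in absolute value by $3b^2$, and its slope by $2b^2$. Its coefficients are fixed integer combinations of $1,\tau,\tau^2$, so it takes $O(1)$ lines. With $\varepsilon=b^{-10}$, add
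$$G_i=\max_{w\in\Gamma^3}\{(1-\varepsilon\beta_i)H_w+\varepsilon\ell_{i,w}\}.$$
These functions are $3$-Lipschitz. At $x\in X\cap I_w$, the term indexed by $w$ equals $x^2+\varepsilon\chi_i(\varphi(x))$. Every other term is smaller by at least $\frac12b^{-6}-6b^{-8}>0$. So the $G_i$ encode $\varphi$ at scale $b^{-10}$.

**Step 3: doubling.** Suppose that $G_1,G_2,G_3$ encode $\psi$ at an available scale $\varepsilon$. Using Lemma 1, add
$$D_i(x)=\min_y\max\Big\{G_1(x)-\varepsilon y+\tfrac{\varepsilon}{3}G_i(y),\ \ G_2(x)+\varepsilon y+\tfrac{\varepsilon}{3}G_i(y)\Big\}$$
and $G'_i=\frac34D_i+\frac14G_3$. All these functions are $3$-Lipschitz. For $x\in X$,
$$D_i(x)=x^2+\varepsilon\min_y\big[\,|\psi(x)-y|+\tfrac13G_i(y)\big]=x^2+\tfrac\varepsilon3G_i(\psi(x)),$$
because $G_i/3$ is $1$-Lipschitz. Since $\psi(x)\in X$, equation (4) gives
$$G'_i(x)=x^2+\tfrac\varepsilon4\big(G_i(\psi(x))-\psi(x)^2\big)=x^2+\tfrac{\varepsilon^2}{4}\chi_i(\psi(\psi(x))).$$
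Thus $O(1)$ lines encode $\psi\circ\psi$ at scale $\varepsilon^2/4$ and make that scale available.

**Step 4: reading the answer.** After $2k$ doublings, we have an encoding of $\varphi^{L^2}$ at some scale $\varepsilon>0$. End the scheme with the constant function
$$Z=\min_y\big[G_2(y)+3|y-x_0|-x_0^2\big]=G_2(x_0)-x_0^2=-\varepsilon\,\varphi^{L^2}(x_0).$$
Writing the absolute value as a maximum puts this in form (c). The scheme has $O(k)$ lines, and all its written coefficients have polynomial length. ∎

## 3 The RP tradeoff for MDPs with uncertain rewards and transitions

As in [1, Section 3.1], the states are partitioned into stages $S_1=\{s_1\},S_2,\dots,S_N$, and transitions go from one stage to the next. For convenience, each $s\in S_N$ has a known terminal reward $g(s)$. An extra stage would turn this into an ordinary reward.

Every other state $s$ has a finite action set $A_s$ and a parameter $(r(s,\cdot),p(\cdot|s,\cdot))$ in a rational polytope $U_s$, given by vertices or by inequalities. The polytope contains the nominal parameter $(\bar r(s,\cdot),\bar p(\cdot|s,\cdot))$. The input lists all stages, with numbers in binary.

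An *edge* is a triple $(s,a,s')$ that has positive probability under some parameter. A *history* is a path of edges from $s_1$. A policy $\pi$ maps histories to distributions over actions. We consider two adversaries.

- *Static Nature* chooses one parameter in each $U_s$, as in [1, Eq. (6)].
- *Adaptive Nature* chooses a parameter $\sigma(h)\in U_s$ for each history $h$ ending in $s$. It does not see the action about to be drawn.

Let $J(\pi,\sigma)$ be the expected total reward. Let $P(\pi)$ be its nominal value and $R(\pi)$ its minimum over Nature's choices. Define
$$c^\lambda=\max_\pi\{\lambda P(\pi)+(1-\lambda)R(\pi)\},$$
$$\mathcal K=\{(u,v):\ u\le P(\pi)\text{ and }v\le R(\pi)\text{ for some }\pi\}.$$
The *tradeoff curve* is the Pareto boundary of $\mathcal K$. We write $\mathcal K^{\rm st}$ and $\mathcal K^{\rm ad}$ when the adversary matters.

### 3.1 Computing the whole curve

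**Proposition 2.** *For either Nature, $\mathcal K$ is the projection of a polyhedron that can be constructed in exponential time. Hence $c^\lambda$ and membership in $\mathcal K$ are computable in exponential time, and the whole curve in doubly exponential time. If the numbers of actions per state, successors per action and vertices per $U_s$ are bounded by a constant, then $\mathcal K$ has at most $2^{2^{O(N)}}$ vertices.*

*Proof.* Let $z(h,a)$ be the product of the probabilities that $\pi$ gives to the actions in $h$ and then to $a$. These numbers satisfy
$$z\ge0,\qquad\sum_az(s_1,a)=1,\qquad\sum_{a'}z(has',a')=z(h,a)\quad(s'\notin S_N).\tag{5}$$
Conversely, normalizing a solution of (5) at each history gives a policy [13]. The reward $J(\pi,\sigma)$ is linear in $z$, so $u\le P(\pi)$ is a linear constraint.

For static Nature, $J$ is affine in the parameter of each state separately, since no state is visited twice. Thus $v\le R(\pi)$ amounts to one linear constraint for each vertex of $\prod_sU_s$.

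For adaptive Nature, introduce variables $w(h)$. Set $w(has')=g(s')z(h,a)$ for $s'\in S_N$. For each $h$ ending in a nonterminal state $s$ and each vertex $(r,p)$ of $U_s$, require
$$w(h)\le\sum_a\Big[r(s,a)z(h,a)+\sum_{s'}p(s'|s,a)w(has')\Big].$$
By backward induction, the largest feasible $w(s_1)$ is $R(\pi)$. Add the constraint $v\le w(s_1)$.

Both systems have exponential size. Maximizing $\lambda u+(1-\lambda)v$ over them is a parametric linear program of the kind used in [1]. Every variable is bounded above, so the polyhedron contains no line. Each vertex of $\mathcal K$ is therefore the image of a vertex of the polyhedron. With $m$ constraints and $d$ variables there are at most $m^d$ of these, and they can be enumerated.

Under the stated bounds, there are $2^{O(N)}$ histories and reachable states. Then $d=2^{O(N)}$ and $m\le2^{2^{O(N)}}$, which gives the last claim. ∎

### 3.2 The principle of optimality

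Let Nature be adaptive. For $\alpha,\beta\ge0$, let $C_s(\alpha,\beta)$ be the maximum of $\alpha P+\beta R$ for the process started at $s$. At a terminal state, $C_s(\alpha,\beta)=(\alpha+\beta)g(s)$.

**Theorem 1.** *For every nonterminal state $s$,*
$$C_s(\alpha,\beta)=\min_{(r,p)\in U_s}\max_{a\in A_s}\Big\{\alpha\bar r(s,a)+\beta r(s,a)+\sum_{s'}C_{s'}\big(\alpha\bar p(s'|s,a),\ \beta p(s'|s,a)\big)\Big\}.\tag{6}$$

*Proof.* A policy from $s$ consists of a distribution $q$ on $A_s$ and a continuation policy for each pair $(a,s')$. Let $(u_{as'},v_{as'})$ be the nominal and worst-case rewards of that continuation. Nature can minimize separately after each pair. Hence $\alpha P+\beta R$ equals
$$\min_{(r,p)\in U_s}\sum_aq_a\Big[\alpha\bar r(s,a)+\beta r(s,a)+\sum_{s'}\big(\alpha\bar p(s'|s,a)u_{as'}+\beta p(s'|s,a)v_{as'}\big)\Big].$$

This expression is nondecreasing in each $u_{as'}$ and $v_{as'}$. In maximizing it, we may let each pair range over the achievable set of $s'$, intersected with a square that contains the reward pairs of all policies. That set is compact and convex by Proposition 2.

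The vectors $(q_a,q_au_{as'},q_av_{as'})_{a,s'}$ then form a compact convex set. The sum is affine in this vector and affine in $(r,p)$. The minimax theorem lets us exchange the maximum and the minimum. For fixed $(r,p)$, maximizing over the continuations and over $q$ gives (6). ∎

Take $(\alpha,\beta)=(\lambda,1-\lambda)$. By homogeneity, each nonzero continuation term in (6) is a multiple of the tradeoff value at $s'$ for the updated weight
$$\lambda'=\frac{\lambda\bar p(s'|s,a)}{\lambda\bar p(s'|s,a)+(1-\lambda)p(s'|s,a)}.$$
If the transitions are known, then $\lambda'=\lambda$. One more minimax exchange then turns (6) into the recursion of [1, Theorem 1].

## 4 The complexity of the RP tradeoff with uncertain transition probabilities

Call an instance *simple* if each state has at most two actions, each action has at most four successors, each $U_s$ is a segment or a point, and the only rewards are known terminal rewards $\pm1$.

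**Theorem 2.** *The following statements hold for static Nature and for adaptive Nature.*

1. *For every fixed rational $\lambda\in(0,1)$, deciding whether $c^\lambda$ is at least a given rational is EXPTIME-complete. So is deciding whether a given rational point lies in $\mathcal K$. Both problems are EXPTIME-hard on simple instances.*
2. *For every $n\ge1$, there is a simple instance of size polynomial in $n$ and horizon $O(n)$ whose tradeoff curve has more than $2^{2^n}$ vertices. The largest number of vertices over simple instances of horizon $N$ is $2^{2^{\Theta(N)}}$.*

We first realize schemes against adaptive Nature. We then transfer the curve to static Nature.

### 4.1 From schemes to MDPs

In this subsection Nature is adaptive, and we describe acyclic MDPs with terminal rewards $\pm1$. To put one in stage form, copy each state for each stage at which it can be reached, and let terminal states wait until the last stage. Where two listed successors coincide, separate them by intermediate states with one sure move. Neither operation changes any $C_s$.

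For $x\ge-1$, define
$$W_s(x)=C_s(1,1+x)+x/2.$$
This function is convex. It is also $2$-Lipschitz, since $|R|\le1$. If every edge leaving $s$ has positive nominal probability, Theorem 1 and homogeneity give
$$W_s(x)=\min_p\max_a\sum_{s'}\bar p(s'|s,a)\,W_{s'}(x_{as'}),\qquad 1+x_{as'}=(1+x)\frac{p(s'|s,a)}{\bar p(s'|s,a)}.\tag{7}$$
Here we used $\sum_{s'}\bar p(s'|s,a)x_{as'}=x$. In particular, a random move with known probabilities averages the functions $W$, and a choice between two sure moves takes their maximum.

We use three building blocks.

- **Lottery.** Let $|u|+|v|\le\frac12$. A single action ends the process with reward $\pm1$. The mean reward lies in $[v-\frac12,\ u-v+\frac12]$, and its nominal value is the right endpoint. Then $P=u-v+\frac12$ and $R=v-\frac12$, so $W(x)=u+vx$ for all $x\ge-1$.
- **Neutral state.** This is the lottery with $W=0$. A random move to either $s$ or the neutral state multiplies $W_s$ by any chosen rational in $(0,1]$. We call this *diluting* $s$.
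- **Wall.** Choosing among three lotteries, in two steps, gives $W(x)=\frac14\max\{0,-x,x-1\}=\frac14\operatorname{dist}(x,[0,1])$.

**Lemma 3.** *Given a scheme of $n$ lines that computes $f$, one can construct in polynomial time a rational $\kappa>0$ and a simple instance of horizon $O(n)$ with $W_{s_1}=\kappa f$ on $[0,1]$.*

*Proof.* Choose an integer $B\ge20$ of polynomial length such that $B\ge2(|u|+|v|)$ for all lines of types (a) and (b). For the function on line $j$, we build a state whose $W$ equals $B^{-j}$ times that function on $[0,1]$.

A line of type (a) is a lottery. Suppose that line $j$ is of type (b) and uses lines $i$ and $i'$. Move to their states with probabilities $uB^{i-j}$ and $vB^{i'-j}$, and otherwise to the neutral state.

For a line of type (c), first dilute the states of $f_1,g_1,f_2,g_2$ to the common scale $20B^{-j}$. Call the resulting states $F_1,E_1,F_2,E_2$. The new state has one uncertain scalar $\rho\in[\frac12,2]$, with nominal value $1$. Action $a\in\{1,2\}$ moves as follows.

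| Successor | $F_a$ | $E_a$ | wall | neutral |
|---|---|---|---|---|
| Probability | $1/20$ | $\rho/20$ | $8\rho/20$ | $(19-9\rho)/20$ |

Put $y=\rho(1+x)-1$. By (7),
$$W(x)=\tfrac1{20}\min_\rho\max_a\big\{W_{F_a}(x)+W_{E_a}(y)+2\operatorname{dist}(y,[0,1])\big\}.$$
For $x\in[0,1]$, the range of $y$ contains $[0,1]$. Since $W_{E_a}$ is $2$-Lipschitz, projecting $y$ onto $[0,1]$ increases neither of the two expressions. We may therefore minimize over $y\in[0,1]$, which gives $B^{-j}$ times the function in (c).

Each line adds $O(1)$ states, and $\kappa=B^{-n}$. ∎

### 4.2 From adaptive to static Nature

We next place a gate on every edge. A static Nature can open just one route into each state, and so know the history whenever that state is reached. The decision maker can bet on the gates, which prevents Nature from gaining anything else.

**Lemma 4.** *Given a simple instance $M$ of horizon $N$, one can construct in polynomial time a rational $\gamma>0$ and a simple instance $M'$ of horizon $O(N)$ such that*
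$$\mathcal K^{\rm st}(M')=\mathcal K^{\rm ad}(M')=\gamma\,\mathcal K^{\rm ad}(M).$$

*Proof.* Let $m\ge1$ bound the number of edges entering any state. Put $\bar\xi=1/(2m)$ and $\gamma=\bar\xi^{\,N-1}$.

Insert a new state, the *gate*, on each edge $e=(s,a,s')$. It has two actions $\zeta=\pm1$, called *bets*, and one uncertain scalar $\xi_e\in[0,\frac12]$, with nominal value $\bar\xi$. With probability $\xi_e$ the process continues to $s'$. With probabilities
$$\tfrac12\big(1-\xi_e\pm\zeta(\bar\xi-\xi_e)\big)$$
it stops, and receives reward $\pm1$ at the last stage. These probabilities are nonnegative because $|\bar\xi-\xi_e|\le\frac12\le1-\xi_e$. Stopping contributes $\zeta(\bar\xi-\xi_e)$ to the expected reward at the gate, which is zero in the nominal model.

Clearly $\mathcal K^{\rm ad}(M')\subseteq\mathcal K^{\rm st}(M')$. Two more inclusions prove the lemma.

*First, $\gamma\mathcal K^{\rm ad}(M)\subseteq\mathcal K^{\rm ad}(M')$.* Fix a policy $\pi$ of $M$. For a history $h$ ending at stage $t$, let $v(h)\in[-1,1]$ be $\bar\xi^{\,N-t}$ times the adaptive worst-case reward of the continuation of $\pi$ from $h$. In $M'$, follow $\pi$ without regard to past bets. At the gate on the last edge of $h$, bet at random with mean $v(h)$.

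If the worst-case reward after that gate is $v(h)$, then for every $\xi_e$ the worst-case reward at the gate is
$$\xi_ev(h)+v(h)(\bar\xi-\xi_e)=\bar\xi\,v(h).$$
Backward induction shows that the new policy has adaptive worst-case reward $\gamma R(\pi)$. Its nominal reward is $\gamma P(\pi)$.

*Second, $\mathcal K^{\rm st}(M')\subseteq\gamma\mathcal K^{\rm ad}(M)$.* Fix a policy $\pi'$ of $M'$. For a history $h$ and an action $a$ of $M$, let $z(h,a)$ be the sum, over all bets along $h$, of the corresponding products of action probabilities under $\pi'$. Then $z$ satisfies (5), so it defines a policy $\pi$ of $M$. We have $P(\pi')=\gamma P(\pi)$.

Let $\sigma$ be a worst adaptive response to $\pi$. We draw a random static parameter $\theta$ for $M'$. Independently for each state of $M$, open at most one entering edge, each with probability $1/m$. Set $\xi_e=\frac12$ on open edges and $\xi_e=0$ on the others, so that $\mathbb E\xi_e=\bar\xi$. Each state $s$ is reached by at most one history $h_s$ of open edges. Give a nonterminal state $s$ the parameter $\sigma(h_s)$, or the nominal parameter if there is no such history.

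Consider a history with edges $e_1,\dots,e_t$. Let $p_\theta(e_i)$ and $p_\sigma(e_i)$ be the transition probabilities of $M$ along it, under $\theta$ and under $\sigma$. For every outcome of the draw,
$$\prod_{i\le t}p_\theta(e_i)\prod_{i<t}\xi_{e_i}=\prod_{i\le t}p_\sigma(e_i)\prod_{i<t}\xi_{e_i}.\tag{8}$$
Indeed, either both sides vanish, or $e_1,\dots,e_{t-1}$ are open and $\theta$ agrees with $\sigma$ along the history.

The variables $\xi_{e_1},\dots,\xi_{e_t}$ are independent, since the edges enter different states. The contribution of stopping at the gate $e_t$ is a deterministic multiple of (8) times $\bar\xi-\xi_{e_t}$, so its mean is zero. The mean contribution of a complete history, summed over the bets, is $\gamma$ times its contribution to $J(\pi,\sigma)$.

Hence $\mathbb EJ(\pi',\theta)=\gamma J(\pi,\sigma)$. Some static parameter therefore holds $\pi'$ to at most $\gamma R(\pi)$. ∎

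### 4.3 Proof of Theorem 2

The upper bounds are in Proposition 2. By Lemma 4, it suffices to prove the lower bounds for adaptive Nature.

*Part 1.* Apply Lemma 3 to the scheme of Proposition 1. We obtain a state $s$ with
$$C_s(1,1+x)=\kappa Z-x/2\qquad(0\le x\le1).$$
For a policy that is optimal at $x=\frac12$, the affine function $P+(1+x)R$ lies below this one and touches it at an interior point. So the two functions coincide, and $(P,R)=(\frac12+\kappa Z,-\frac12)$. Also, every policy has $P+R\le\kappa Z$. Thus $(\frac12,-\frac12)\in\mathcal K$ if and only if $Z=0$.

Now fix $\lambda$, and put $\mu=(1-\lambda)/\lambda$ and $\omega=\frac12\min\{\mu,1\}$. Add an initial state $s_1$ that moves to $s$ with an uncertain probability $p\in[0,1]$, nominally $\omega$, and otherwise to the neutral state. By convexity, $W_s\ge\kappa Z$ on $[-1,\infty)$. Equation (7) gives
$$W_{s_1}(\mu-1)=\omega\min_pW_s(\mu p/\omega-1)=\omega\kappa Z,$$
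with the minimum attained at $p=\omega/\mu$. Hence
$$c^\lambda=\lambda C_{s_1}(1,\mu)=\lambda-\tfrac12+\lambda\omega\kappa Z.$$
This is at least $\lambda-\frac12$ if and only if $Z=0$.

*Part 2.* Apply Lemma 3 to the scheme of Lemma 2 for $Q^0_\eta$, with $\eta=2^{-2^{n+1}}$. By (1), the function $C_{s_1}(1,1+x)$ has $1/(2\eta)+1>2^{2^n}$ distinct affine pieces on $[0,1]$. It is the maximum of $u+(1+x)v$ over the vertices $(u,v)$ of $\mathcal K$, so each piece requires a different vertex. ∎

### 4.4 Interval case

In Lemma 3 the two actions share the scalar $\rho$. Against adaptive Nature, separate intervals cannot reproduce this effect. An *interval instance* confines each $r(s,a)$ and each $p(s'|s,a)$ to its own interval. The only further constraint is that each row $p(\cdot|s,a)$ is a probability distribution.

**Theorem 3.** *For interval instances and adaptive Nature, the tradeoff curve has at most exponentially many vertices and can be computed in exponential time. Deciding whether $c^\lambda$ is at least a given rational is PSPACE-complete. Hardness holds for $\lambda=\frac12$.*

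*Proof.* **Upper bounds.** Let $D$ be a common denominator of the data, and let the integer $B$ bound the absolute total reward from any state. Define
$$\Omega_t=[-B,B]\cap D^{-(N-t+1)}\mathbb Z.$$
We claim that, for $s\in S_t$, every vertex of the achievable set $\mathcal K_s$ has its second coordinate in $\Omega_t$. This is clear for $t=N$.

Assume the claim for stage $t+1$. For $s'\in S_{t+1}$, let $F_{s'}(v)=\max\{u:(u,v)\in\mathcal K_{s'}\}$, where $v$ runs from $-B$ to the largest worst-case reward at $s'$. Both endpoints lie in $\Omega_{t+1}$, and $F_{s'}$ is affine between consecutive points of $\Omega_{t+1}$.

Nature treats the actions separately. So $\mathcal K_s$ is the downward closure of the convex hull of the points
$$\Big(\bar r(s,a)+\sum_{s'}\bar p(s'|s,a)F_{s'}(v_{s'}),\ \ \min r(s,a)+\min_p\sum_{s'}p(s'|s,a)v_{s'}\Big),\tag{9}$$
where $a\in A_s$ and each $v_{s'}$ ranges over the domain of $F_{s'}$.

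A minimizing $p$ starts from the lower bounds and assigns the remaining mass greedily to the smallest $v_{s'}$. It depends only on the order of the $v_{s'}$, and its entries lie in $D^{-1}\mathbb Z$.

Cut the box of vectors $(v_{s'})$ by the hyperplanes $v_{s'}=v_{s''}$ and $v_{s'}=c$, for $c\in\Omega_{t+1}$. The map (9) is affine on each cell. At a vertex of a cell, every group of equal coordinates must be fixed by a hyperplane of the second kind. It is therefore enough to use vectors with all entries in $\Omega_{t+1}$. The second coordinate of (9) then lies in $D^{-(N-t+1)}\mathbb Z$. Vertices of $\mathcal K_s$ are attained by policies, so their coordinates lie in $[-B,B]$. This proves the claim and the vertex bound.

We can now tabulate $F_s$ on $\Omega_t$, stage by stage. There are exponentially many points (9) to form, and each table entry is the best value obtained by mixing at most two of them. Store numbers as unreduced fractions. Their length grows by a polynomial factor per stage, so it remains exponential. This gives the exponential-time algorithm.

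Addition, multiplication and comparison of $\ell$-bit integers have uniform circuits of depth polynomial in $\log\ell$. Maxima can be taken by balanced tournaments. The whole computation, including the comparison of $c^\lambda$ with the threshold, thus has uniform bounded fan-in circuits of polynomial depth. Such circuits can be evaluated in polynomial space [18].

**Lower bound.** In a *subset-sum game*, a number is chosen from a given pair of natural numbers in each of $n$ rounds. The opponent chooses in odd rounds and the player in even rounds. The player wins if the total equals a given $T$. Deciding whether she has a winning strategy is PSPACE-complete ([19, Lemma 2], following [20]).

Say that $f$ is *realized* if some state of an interval instance has $W=\kappa f$ on $[0,\infty)$, where $\kappa$ is a known power of $\frac12$. Lotteries, dilution, random moves and choices realize affine functions, nonnegative combinations and maxima.

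If $f$ is realized by $s'$ and $c\in[0,1]$ is rational, then $f(2x+c)$ is realized as follows. Dilute $s'$ so that $W_{s'}$ is $\frac14$-Lipschitz. Let $s''$ be a choice between two lotteries, with $W_{s''}(y)=\frac14|y+c|$. Move to $s'$ with an uncertain probability in $[0,1]$, nominally $\frac12$, and otherwise to $s''$. For $x\ge0$, equation (7) gives
$$W(x)=\tfrac12\min_{-1\le y\le2x+1}\big[W_{s'}(2x-y)+\tfrac14|y+c|\big]=\tfrac12W_{s'}(2x+c).$$
Each of these operations adds $O(1)$ states and increases $\log(1/\kappa)$ by at most a polynomial.

Choose $k$ so that $2^k$ bounds $T$ and all possible totals. The recursion
$$V_0(x)=\max\{0,1-x\},\qquad V_{j+1}(x)=2V_j(2x)+2V_j\big(2x+\tfrac124^{-j}\big)$$
realizes $V_k(x)=\sum_{i=1}^{2^k}\max\{0,i-4^kx\}$. For integers $z\in[0,2^k]$, we have $V_k(4^{-k}z)=q(z)$, where $q$ is the polynomial
$$q(z)=\tfrac12(2^k-z)(2^k-z+1).$$

Let $Y_i(z)$ be the player's best winning probability against a uniformly random opponent when the total after round $i$ is $z$. Put $d_i=2^{i-n}4^{-k}$. We realize functions $f_i$ such that
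$$f_i(d_iz)=q(z)+\tfrac12Y_i(z)\tag{10}$$
for every possible total $z$ after round $i$.

Let $\ell$ be the tangent to $q$ at $T$. Since $q(z)-\ell(z)=\frac12(z-T)^2$, the function $f_n(x)=\max\{V_k(x),\ \ell(4^kx)+\frac12\}$ satisfies (10). Given $f_i$, form
$$f_i(2x+d_ic)-\big[q(x/d_{i-1}+c)-q(x/d_{i-1})\big]$$
for each of the two numbers $c$ offered in round $i$. This function is realized, since $0\le d_ic\le1$ and the bracket is affine in $x$. At $x=d_{i-1}z$ it equals $q(z)+\frac12Y_i(z+c)$. Let $f_{i-1}$ be the average of the two functions if $i$ is odd, and their maximum if $i$ is even.

Start the process at the state that realizes $f_0$. Then $c^{1/2}=\frac12W(0)=\frac\kappa2\big(q(0)+\frac12Y_0(0)\big)$. The player has a winning strategy exactly when $Y_0(0)=1$, that is, when $c^{1/2}\ge\frac\kappa2\big(q(0)+\frac12\big)$. ∎

## 5 A computational example

One application of (2), with $\eta=\frac12$, gives
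$$Q^0_{1/4}(x)=\max\{0,\ x-\tfrac14,\ 2x-1\}.$$
A minimizer in (2) is $y^*=2\min\{x,1-x\}$. As the tradeoff weight crosses its range once, the weight that Nature passes to the successor crosses that range twice. For general $\eta$ it crosses $1/\eta$ times, and it meets all the successor's breakpoints on each crossing. A similar oscillation underlies Zadeh's exponential examples for network flows [21]. Here the functions that cause the oscillation are also the ones being traversed, so each round roughly squares the number of pieces.

| Rounds of (2) | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Pieces of $Q^0_\eta$ | 2 | 3 | 9 | 129 | 32,769 | $2^{31}+1$ |

In the MDP of Lemma 3, the piece $2cx-c^2$ corresponds to the Pareto vertex
$$(P,R)=\Big(\tfrac12-\kappa(c^2+2c),\ -\tfrac12+2\kappa c\Big),\qquad c\in\{0,2\eta,4\eta,\dots,1\}.$$
Each round adds only a constant number of stages.

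## 6 Concluding remarks

The principle of optimality and the parametric linear programming method of [1] both extend to uncertain transition probabilities, at a cost that cannot be avoided. A single exact tradeoff value is EXPTIME-complete, and the whole curve can be doubly exponential in the horizon. Two actions sharing one uncertain scalar are enough for both effects, whether Nature is static or adaptive. With separate intervals and adaptive Nature, the problem is PSPACE-complete.

These results concern exact answers. The gap in Proposition 1 is doubly exponentially small, so Theorem 2 does not rule out efficient approximation. For interval instances with static Nature, we have proved only the upper bounds of Proposition 2.
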